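# Exact onset of low-energy multistability in a confocal cavity QED spin network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spins at positions $\mathbf r_i$ in a confocal cavity interact through $J_{ij}=\cos(2\mathbf r_i\cdot\mathbf r_j/w_0^2)$. For positions drawn from a Gaussian cloud of width $w$, simulations show a change from one metastable state to several near $w=0.67w_0$. We locate this onset exactly for the low-energy states, in the limit of many spins at fixed width. It occurs at $w_c=w_0/\sqrt2$, where the cloud has the profile of the fundamental cavity mode. Below $w_c$, with probability tending to one, the ground state is the only metastable state with magnetization at least $1/2$. Above $w_c$, the ground state has a positive fraction of reversed spins. This fraction vanishes as $\epsilon^{(1+o(1))/(3\epsilon)}$ when $\epsilon=(w/w_c)^4-1$ decreases to zero. In an interval above $w_c$, the continuum ground states break rotational symmetry. In that interval, any prescribed number of macroscopically distinct low-energy metastable states coexist with probability bounded away from zero.

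## I. Introduction

A spin network can act as an associative memory only if its energy landscape has more than one valley [1]. Multimode optical cavities supply the frustrated couplings that this requires [2,3]. Experiments with such cavities have observed replica symmetry breaking [4] and memory recall [5].

Marsh *et al.* [6] proposed a memory based on the confocal connectivity and used the width $w$ of the spin distribution as its control parameter. By relaxing random initial states, they found a transition from a ferromagnet to a multistable regime at $0.67(1)w_0$. Their fit suggested that the number of metastable states grows like $e^{N^{0.4}}$ beyond it. Erba, Pastore and Rotondo [7] gave numerical evidence of glassiness for the same interaction on a regular chain. We know of no analytical determination of the transition, or of its mechanism.

Here we ask which spins destabilize the ferromagnet, and at what width. The answer is the rare spins in the outer *halo* of the cloud. The cavity returns the Fourier transform of the spin density. An aligned cloud of density $e^{-r^2/2w^2}$ therefore produces a field proportional to $e^{-2w^2r^2/w_0^4}$. The spins beyond radius $r$ can compete with this field when their density decays more slowly than the field does. The two rates agree at
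$$w_c=w_0/\sqrt2\approx0.707\,w_0 .$$
This is the self-dual Gaussian familiar from Hardy's uncertainty principle [8].

We prove four statements, all for $N\to\infty$ at fixed $w$.

1. For $w<w_c$, with probability tending to one, exactly one metastable state has magnetization at least $1/2$. Up to a global flip, it attracts every configuration whose energy is below $4/5$ of the (negative) ground-state energy.
2. The ground-state magnetization tends to $\pm1$ if and only if $w\le w_c$. Magnetization and energy have essential singularities at $w_c$, whose leading exponents we compute.
3. In an interval above $w_c$, the continuum ground states break rotational symmetry. For each $k$, at least $k$ macroscopically distinct metastable states of nearly minimal energy then coexist with probability bounded away from zero.
4. At any fixed width, the number of metastable states with energy below $-\delta N^2$ and mutual distance at least $\delta N$ stays bounded, for each $\delta>0$.

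Section II defines the model and its continuum limit. Section III treats the ferromagnetic regime, Sec. IV the instability of the halo, and Sec. V the coexistence of memories. Section VI compares with the simulations and lists what remains open. Two estimates are derived in the appendices.

## II. The confocal network at fixed width

### A. Model

Set $w_0=1$. The positions $r_1,\dots,r_N\in\mathbb R^2$ are independent, with centered Gaussian law $\mu$ of covariance $w^2I$. Put $K(x,y)=\cos(2x\cdot y)$. For $s\in\{\pm1\}^N$, the local fields, energy and magnetization are
$$h_i=\sum_{j\ne i}K(r_i,r_j)s_j,\qquad E(s)=-\sum_i s_ih_i,\qquad M(s)=\frac1N\sum_is_i .$$
A configuration is *metastable* if $s_ih_i\ge0$ for all $i$. We write $E_0=\min E$. The abbreviation "whp" means with probability tending to one as $N\to\infty$.

It is convenient to use the variables
$$a=4w^4=(w/w_c)^4,\qquad t(x)=\frac{|x|^2}{2w^2},\qquad u(x)=e^{-t(x)} .$$
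Under $\mu$, the variable $u$ is uniform on $(0,1)$ and independent of the polar angle $\theta$. Viewing $K$ as an operator on $L^2(\mu)$, we have $K1=u^a$.

### B. Modes of the connectivity

Let $b>0$ solve $b(1+b)=a$, and put $q=b/(1+b)$. Let $\gamma$ be the density of $\mu$. Let $\eta_\nu$, $\nu\in\mathbb N_0^2$, be the orthonormal Hermite functions in the variable $x\sqrt{(1+q)/\sqrt q}$. Mehler's formula gives
$$\sqrt{\gamma(x)\gamma(y)}\,e^{2ix\cdot y}=(1-q)\sum_\nu(i\sqrt q)^{|\nu|}\eta_\nu(x)\eta_\nu(y).$$
Taking real parts, the nonzero eigenvalues of $K$ are
$$(1-q)(-q)^n\quad\text{with multiplicity }2n+1,\qquad n\ge0. \tag{1}$$
The top eigenfunction is $\phi_0=\sqrt{1+2b}\,u^b$, and $\langle1,\phi_0\rangle^2=1-q^2$.

List the eigenpairs as $(\lambda_j,\phi_j)$. Let $\varphi(x)\in\ell^2$ have coordinates $\sqrt{|\lambda_j|}\,\phi_j(x)$, together with one extra coordinate equal to $1$. Then
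$$K(x,y)=\langle\varphi(x),\Sigma\varphi(y)\rangle,\qquad \Lambda:=\int\|\varphi\|^2d\mu<\infty .$$
Here $\Sigma$ is diagonal, with entries $\operatorname{sgn}\lambda_j$ and entry $0$ in the extra coordinate.

### C. Continuum limit

Site-disordered mean-field models reduce to variational problems for a magnetization profile [9]. We need a version with an error bound.

A *profile* is a measurable function $m:\mathbb R^2\to[-1,1]$. Define
$$Q(m)=\langle m,Km\rangle,\qquad \zeta(m)=\int m\varphi\,d\mu,\qquad \zeta(s)=\frac1N\sum_is_i\varphi(r_i).$$
The extra coordinate of $\zeta$ is the magnetization. Moreover,
$$Q(m)=\langle\zeta(m),\Sigma\zeta(m)\rangle,\qquad \left|\frac{E(s)}{N^2}+\langle\zeta(s),\Sigma\zeta(s)\rangle\right|\le\frac1N. \tag{2}$$

The profiles form a weakly compact subset of $L^2(\mu)$, and $\zeta$ is continuous from the weak topology to the norm topology. Hence $Q$ attains its maximum $Q_*>0$ on a weakly compact set $\mathcal G$ of *continuum ground states*.

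For $m\in\mathcal G$, the field $Km$ is real analytic and not identically zero, so its zero set is null. First-order optimality gives
$$m=\operatorname{sgn}(Km)\quad\text{almost everywhere}. \tag{3}$$
Since $Km=\langle\varphi,\Sigma\zeta(m)\rangle$, the map $\zeta$ is injective on $\mathcal G$.

**Lemma 1.** *Draw the positions from $(1+\psi)\mu$, where $|\psi|\le1$ and $\int\psi\,d\mu=0$. The Hausdorff distance between $\{\zeta(s):s\in\{\pm1\}^N\}$ and $\{\zeta((1+\psi)m):m\text{ a profile}\}$ has expectation at most $8\sqrt{\Lambda/N}$.*

*Proof.* This is a quantitative law of large numbers for random sets [10]. The convex hull of the first set has support function $v\mapsto N^{-1}\sum_i|\langle v,\varphi(r_i)\rangle|$. Its expectation is the support function of the second set, which is convex.

By symmetrization and contraction [11], the expected supremum of their absolute difference over $\|v\|\le1$ is at most
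$$4\,\mathbb E\Big\|\frac1N\sum_i\varepsilon_i\varphi(r_i)\Big\|\le4\sqrt{2\Lambda/N},$$
where the $\varepsilon_i$ are independent signs. Independent random rounding shows that every point of the hull is within $N^{-1}(\sum_i\|\varphi(r_i)\|^2)^{1/2}$ of some $\zeta(s)$. This adds at most $\sqrt{2\Lambda/N}$ in expectation. ∎

Taking $\psi=0$ shows that $E_0/N^2\to-Q_*$ in probability. It also shows that the ground-state magnetization approaches the set $\{\int m\,d\mu:m\in\mathcal G\}$.

We describe departures from the ferromagnet by $m=1-2f$, where $0\le f\le1$, and write $p=\int f\,d\mu$. Then
$$Q(m)=\frac1{1+a}+4\,[Q(f)-W(f)],\qquad W(f):=\int fu^a\,d\mu\ge\frac{p^{1+a}}{1+a}. \tag{4}$$
The inequality follows by placing the mass of $f$ at the smallest values of $u$. Reversed spins pay $W(f)$ to the ferromagnetic field and gain $Q(f)$ from one another.

## III. The ferromagnetic regime

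**Theorem 1.** *Fix $w<w_c$. The following hold whp.*

1. *There is exactly one metastable state $s^*$ with $M\ge1/2$, and $\pm s^*$ are the ground states.*
2. *Every single-spin descent started from a configuration with $E\le\frac45E_0$ ends at $s^*$ or $-s^*$.*
3. *The state $s^*$ has at most $N^{1-1/(2a)+o(1)}$ reversed spins. In particular, it has none if $w<8^{-1/4}w_0$.*

Part 2 covers both steepest descent and zero-temperature Metropolis dynamics.

### A. Reversed spins cannot support themselves

**Lemma 2.** *If $a\le1$ and $|\int m\,d\mu|\le1/2$, then $Q(m)\le0.77\,Q(1)$.*

*Proof.* Here $b\le0.6181$ and $q\le0.382$. Put $y=\langle m,\phi_0\rangle/\langle1,\phi_0\rangle$. Both $(1-m)/2$ and $(1+m)/2$ have mass at least $1/4$. The rearrangement used in (4) gives $|y|\le1-2\cdot4^{-(1+b)}$, so $y^2\le0.621$.

The second largest eigenvalue in (1) is $(1-q)q^2$, and $Q(1)=(1-q)^2/(1-q+q^2)$. Therefore
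$$\frac{Q(m)}{Q(1)}\le\Big(1+\frac{q^2}{1-q}\Big)\big[q^2+(1-q^2)^2y^2\big]\le1.237\times0.621<0.77.\qquad∎$$

The next lemma is the central estimate. It says that no arrangement of the spins farther out than $x$ can overturn the ferromagnetic field at $x$. Write $K_+=\max(K,0)$.

**Lemma 3.** *If $a\le1$ and $a\,t(x)\ge0.69$, then*
$$2\int_{|y|\ge|x|}K_+(x,y)\,d\mu(y)\le0.994\,u(x)^a .$$

The proof is in Appendix A.

**Corollary 4.** *If $a\le1$, then $\mathcal G=\{\pm1\}$.*

*Proof.* By Lemma 2, a maximizer has magnetization above $1/2$, after a global flip if necessary. By (3) it equals $1-2\cdot\mathbf 1_F$, where $F=\{Km<0\}$ and $\mu(F)<1/4$.

Suppose that $F$ is nonempty, and let $x$ be a point of its closure nearest the origin. Then
$$u(x)^a\le2\int_FK(x,y)\,d\mu(y)<\tfrac12 .$$
Thus $a\,t(x)>\log2>0.69$, and the first inequality contradicts Lemma 3. ∎

### B. Uniqueness at finite $N$

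Corollary 4 does not exclude multiple metastable states that differ on $o(N)$ spins. To prove Theorem 1, we confine the reversed spins to the halo and then determine them layer by layer. Put $L=\log N$.

*Confinement.* All positions lie in the disc $\{u\ge N^{-2}\}$ whp. Let $B(x)=\sum_jK(x,r_j)$, whose mean is $Nu^a$. Whp, the following quantities are within $\sqrt N L$ of their means, uniformly on the disc of twice that radius:

- $B$ and its derivatives of order at most two;
- $\sum_jK_+(x,r_j)\mathbf 1\{u(r_j)\le v\}$, for all $v\in[0,1]$.

Indeed, Bernstein's inequality gives failure probability $e^{-\Omega(L^2)}$ at each point of a polynomially fine grid. Lipschitz continuity in $x$ and monotonicity in $v$ fill the gaps.

Let $s$ be metastable with $M\ge1/2$. Let $F$ be its set of reversed spins, and let $i\in F$ be the innermost one. Since $h_i\le0$,
$$Nu(r_i)^a\le2\sum_{j\in F}K_+(r_i,r_j)+\sqrt NL+1 .$$
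The bound $|F|\le N/4$ gives $u(r_i)^a\le\frac12+o(1)$, so Lemma 3 applies. It yields $0.006\,Nu(r_i)^a\le3\sqrt NL+1$. All reversed spins therefore lie in the deterministic annulus
$$\mathcal A=\{x:\ u\ge N^{-2},\ u^a\le600L/\sqrt N\}.$$
Its expected population is at most $N^{1-1/(2a)+o(1)}$. Markov's inequality gives the bound in part 3.

Choose $0<c<\min\{\frac12,\frac12(a^{-1}-1)\}$, which is possible because $a<1$. Put $T_0=N^{1/2-c}$. Whp, $\mathcal A$ contains at most $T_0$ spins.

Call $g=\sum_j\sigma_jK(\cdot,r_j)$ *admissible* if $\sigma_j=1$ for $r_j\notin\mathcal A$ and $\sigma_j\in\{0,\pm1\}$ otherwise. Appendix B proves that such fields are rarely weak.

**Lemma 5.** *Whp, every admissible $g$ and every $0<T\le T_0$ satisfy*
$$N\mu\{x\in\mathcal A:|g(x)|\le T\}\le TN^{-c/2}.$$

*Successive freezing.* Put $T_k=T_0N^{-kc/4}$ and $S_0=\mathcal A$, and set $\sigma_j=1$ for $r_j\notin S_0$. Define recursively
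$$g_k=\sum_{r_j\notin S_k}\sigma_jK(\cdot,r_j),\qquad S_{k+1}=\{x\in S_k:|g_k(x)|\le T_k\},$$
with $\sigma_j=\operatorname{sgn}g_k(r_j)$ for $r_j\in S_k\setminus S_{k+1}$. Let $n_k$ be the number of spins in $S_k$.

If $r_i\in S_{k+1}$, spin $i$ has contributed to none of $g_0,\dots,g_k$. The set $S_{k+1}$ then coincides with the set constructed after deleting spin $i$, which is independent of $r_i$. Consequently,
$$\mathbb E\big[n_{k+1}\mathbf 1\{N\mu(S_{k+1})\le T_kN^{-c/2}\}\big]\le T_kN^{-c/2}.$$
Lemma 5 and Markov's inequality show that $n_k\le T_k$ whp, for each fixed $k$.

Suppose that a metastable state agrees with $\sigma$ outside $S_k$. For $r_i\in S_k\setminus S_{k+1}$,
$$|h_i-g_k(r_i)|\le n_k\le T_k<|g_k(r_i)| .$$
The state therefore agrees with $\sigma$ outside $S_{k+1}$ as well. After a bounded number of steps $T_k<1$, so $n_k=0$ and every spin is determined. There is thus at most one metastable state with $M\ge1/2$.

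Finally, Lemmas 1 and 2 show that whp every configuration with $E\le\frac45E_0$ has $|M|>1/2$. This applies to the ground states and to the endpoints of the descents in part 2. Theorem 1 follows. ∎

## IV. Instability of the halo

For $m\in\mathcal G$, let $p(m)=(1-|\int m\,d\mu|)/2$ be the minority fraction.

**Theorem 2.** *For $w\le w_c$, we have $Q_*=1/(1+a)$ and $p=0$ on $\mathcal G$. For every $w>w_c$, we have $Q_*>1/(1+a)$ and $\min_{\mathcal G}p>0$. As $\epsilon=a-1\downarrow0$, uniformly over $m\in\mathcal G$,*
$$p(m)=\epsilon^{(1+o(1))/(3\epsilon)},\qquad Q_*-\frac1{1+a}=\epsilon^{(2+o(1))/(3\epsilon)}. \tag{5}$$
*There is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every $m\in\mathcal G$ has $p(m)<1/8$ and is not rotationally invariant.*

The first assertion is Corollary 4. For the rest, expand $f=\sum_\ell f_\ell(u)e^{i\ell\theta}$. Since $2|x||y|=2\sqrt{a\,t(x)t(y)}$, the Jacobi–Anger formula gives
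$$Q(f)=\sum_{\ell\text{ even}}(-1)^{\ell/2}\iint\mathrm J_\ell\big(2\sqrt{att'}\big)f_\ell(u)\overline{f_\ell(u')}\,du\,du'. \tag{6}$$

We use three facts about the Bessel functions $\mathrm J_\ell$ [12,13]. For $z>0$,
$$|\mathrm J_0(z)|\le\sqrt{\frac2{\pi z}},\qquad \sup_\ell|\mathrm J_\ell(z)|\le0.79\,z^{-1/3}. \tag{7}$$
Also, $\ell^{1/3}\mathrm J_\ell(\ell+y)$ tends to a positive constant as $\ell\to\infty$, uniformly for bounded $y$. The strongest coupling within a distant ring thus occurs near the caustic $\ell=z$. This is the origin of the factor $1/3$ in (5).

### A. A ring of petals lowers the energy

Write $\Delta=\frac14[Q_*-1/(1+a)]$. For large $T$, let $\ell$ be a multiple of four nearest to $2\sqrt a\,T$. Consider the trial function
$$f=\tfrac12(1+\cos\ell\theta)\,\mathbf 1\{T\le t\le T+1\}.$$
On the ring, the terms of (6) sum to $\frac14\mathrm J_0+\frac18\mathrm J_\ell$, evaluated at $\ell+O(1)$. Hence $Q(f)\ge c_1T^{-1/3}e^{-2T}$ for large $T$, with constants uniform for $a\ge1$ in a bounded range. Also $W(f)\le e^{-(1+a)T}$. By (4),
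$$\Delta\ge e^{-2T}\big(c_1T^{-1/3}-e^{-\epsilon T}\big).$$

For any $\epsilon>0$, this is positive when $T$ is large. The compact set $\mathcal G$ then excludes $\pm1$, so $\min_{\mathcal G}p>0$. Choosing $T=\frac{1+\eta}{3\epsilon}\log\frac1\epsilon$, with $\eta>0$ arbitrary, gives
$$\Delta\ge\epsilon^{(2+o(1))/(3\epsilon)}. \tag{8}$$

### B. The matching upper bound

Let $m=1-2f\in\mathcal G$, where $f=\mathbf 1_F$, $F=\{Km<0\}$ and $p\le1/2$.

First, $p\to0$ uniformly as $\epsilon\downarrow0$. To see this, rescale positions by $w$. The measure is then fixed, and the kernel $\cos(\sqrt a\,x\cdot y)$ is continuous in $a$ in $L^2$. Weak limits of maximizers are therefore maximizers at $a=1$, and Corollary 4 applies.

Put $u_*=e^{-t_*}=\sup_Fu$. As in Corollary 4,
$$p\le u_*,\qquad u_*^a\le2p,$$
so $t_*\to\infty$. Assume $a\le2$ and set $u_1=u_*^{a^2}/48$. Then (4) gives $W(f)\ge4pu_1$.

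Removing the part of $f$ with $u<u_1$ changes $Q(f)$ by at most $2pu_1\le W(f)/2$. Maximality gives $Q(f)\ge W(f)$, and Parseval's identity gives $\sum_\ell|f_\ell(u)|^2=f_0(u)$. Using (6), (7) and Cauchy–Schwarz twice,
$$\frac{W(f)}2\le t_*^{-1/3}\Big(\int_{u_1}^{u_*}\sqrt{f_0}\,du\Big)^2\le t_*^{-1/3}\,W(f)\int_{u_1}^{u_*}u^{-a}\,du .$$
The last integral is at most $u_1^{-\epsilon}\log(u_*/u_1)$. For an absolute constant $C$, it follows that
$$t_*^{1/3}\le C(1+\epsilon t_*)\,e^{a^2\epsilon t_*}. \tag{9}$$

Since $t_*\to\infty$, this forces $\epsilon t_*\to\infty$. Taking logarithms then gives $\epsilon t_*\ge(\frac13-o(1))\log\frac1\epsilon$. Together with (8) and
$$\Delta\le Q(f)\le p^2\le e^{-2t_*},$$
this proves (5).

If $m$ were rotationally invariant, only $\ell=0$ would contribute to (6). The first bound in (7) would replace $1/3$ by $1/2$ in (9). We would obtain $\Delta\le\epsilon^{(1-o(1))/\epsilon}$, contradicting (8) for small $\epsilon$. ∎

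## V. Coexisting memories

### A. Disorder pins the broken symmetry

Just above threshold, continuum ground states come in continuous families related by rotation. A finite sample breaks this degeneracy. We show that it can leave arbitrarily many separate valleys.

**Theorem 3.** *Fix $0<\epsilon<\epsilon_0$ and $k\ge2$. There are $c_k,C_k>0$, depending also on $\epsilon$, such that for all large $N$ the following event has probability at least $c_k$. There are $k$ metastable states with $M>1/2$ and $E\le E_0+C_kN^{3/2}$. Any two of them differ in at least $c_kN$ spins. Every single-spin path joining two of them rises at least $N^{3/2}$ above both in energy.*

The idea is to exhibit a density fluctuation of relative size $N^{-1/2}$, with $k$-fold symmetry, that creates $k$ valleys.

*Proof. Step 1: choice of the fluctuation.* For all large primes $k$, no element of $\mathcal G$ is invariant under rotation by $2\pi/k$. Otherwise a weak limit of such elements would have no harmonic $\ell\ne0$, contradicting Theorem 2. Increase $k$ to such a prime.

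Let $P$ average over the $k$ rotations, and set $g_m=P|Km|$. By (3), $\int g_m\,d\mu=Q_*$ on $\mathcal G$. Choose $m^0\in\mathcal G$ of positive magnetization that maximizes $\|g_m\|_2$. Define
$$\chi=g_{m^0}-Q_*,\qquad V(m)=\langle\chi m,Km\rangle .$$
Then $|\chi|\le1$ and $\int\chi\,d\mu=0$. The functional $V$ is weakly continuous because $K$ is compact.

On $\mathcal G$ we have $V(m)=\langle g_{m^0},g_m\rangle-Q_*^2$. By Cauchy–Schwarz, its maximum $V_*$ there is attained exactly on
$$\mathcal F=\{m\in\mathcal G:g_m=g_{m^0}\}.$$
This set contains the $k$ distinct rotations of $m^0$.

*Step 2: the selected states are separated.* Consider the open set where none of the $k$ rotations of $Km^0$ vanishes. It has full measure. Let $\Omega$ be one of its connected components, so that $g_{m^0}$ is analytic on $\Omega$.

Take $m\in\mathcal F$, and let $H_1,\dots,H_k$ be the rotations of $Km$. Choose a point of $\Omega$ where all of them are nonzero, with signs $\tau_j$. Near that point,
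$$\sum_j\tau_jH_j=k\,g_{m^0}.$$
Both sides are analytic, so the identity holds throughout $\Omega$. The right side also equals $\sum_j|H_j|$. Hence $\tau_jH_j\ge0$ on $\Omega$ for every $j$, and (3) shows that $m$ is constant almost everywhere on $\Omega$.

Choose finitely many components whose signs distinguish the rotations of $m^0$. Sort $\mathcal F$ by these signs and by the sign of the magnetization. This splits $\zeta(\mathcal F)$ into finitely many disjoint compact pieces. At least $k$ pieces have magnetization above $3/4$. Fix $0<d<1/8$ such that the pieces are more than $6d$ apart.

*Step 3: barriers.* Uniformly over profiles,
$$Q((1+\delta\chi)m)=Q(m)+2\delta V(m)+O(\delta^2).$$
There is $\kappa>0$ such that, for small $\delta>0$,
$$Q((1+\delta\chi)m)\le Q_*+2\delta V_*-2\kappa\delta\quad\text{whenever }\operatorname{dist}(\zeta(m),\zeta(\mathcal F))\ge d/2. \tag{10}$$
If not, a sequence of such profiles would have $Q\to Q_*$ and $\liminf V\ge V_*$. Its weak limit points would lie in $\mathcal F$, which is impossible. On $\mathcal F$ itself, the left side of (10) is at least $Q_*+2\delta V_*-\kappa\delta$ for small $\delta$.

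Now draw the positions from $(1+\delta\chi)\mu$ with $\delta=A/\sqrt N$. By Markov's inequality, with probability at least $1/4$, the distance in Lemma 1 is at most $16\sqrt{\Lambda/N}$ and $N^{-1}\sum_i\|\varphi(r_i)\|^2\le8\Lambda$. Work on this event.

By (2), passing between configurations and profiles changes the scaled energy by at most $C'/\sqrt N$, where $C'$ does not depend on $A$. Choose $A$ with $\kappa A\ge2C'+1$. Within $o(1)$ of each piece there is then a configuration with energy at most $E_0+O(N^{3/2})$. Its energy is at least $N^{3/2}$ below that of every $s$ with $\operatorname{dist}(\zeta(s),\zeta(\mathcal F))\ge d$.

Flipping $n$ spins moves $\zeta$ by at most $2\sqrt{8\Lambda n/N}$. A descent from one of these configurations therefore stays within distance $d$ of its own piece. The resulting metastable states have the stated magnetizations, energies, distances and barriers.

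*Step 4: return to the Gaussian cloud.* The likelihood ratio of the tilted sample has second moment $(1+\delta^2\|\chi\|_2^2)^N\le e^{A^2}$. By Cauchy–Schwarz, the same event has probability at least $e^{-A^2}/16$ under $\mu^{\otimes N}$. ∎

Let $\mathcal N_+$ count the metastable states with $M\ge1/2$. Theorems 1 and 3 together give
$$\inf\{w:\ \mathbb P(\mathcal N_+\ge2)\not\to0\}=w_0/\sqrt2 .$$
The same holds if one counts, up to a global flip, all metastable states with $E\le\frac45E_0$.

### B. Distinguishable memories do not proliferate

**Proposition 6.** *For every $w,\delta>0$ there is a constant $C$ with the following property. Whp, any family of metastable states with $E\le-\delta N^2$ and pairwise Hamming distance at least $\delta N$ has at most $C$ members.*

*Proof.* Take $\zeta$ in the compact set $Z=\{\zeta(m):Q(m)\ge\delta/2\}$. The field $H=\langle\varphi,\Sigma\zeta\rangle$ is analytic and not identically zero. Hence some $\eta>0$ satisfies $\mu\{|H|\le\eta\|\varphi\|\}<\delta/2$. Whp, fewer than $\delta N$ spins lie in this set.

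If $\|\zeta(s)-\zeta\|<\eta/2$ and $N$ is large, then $|h_i/N-H(r_i)|\le\eta\|\varphi(r_i)\|$. All metastable states in this ball thus agree outside those exceptional spins, so the ball contains at most one member of the family.

Finitely many such balls cover a neighborhood of $Z$. By Lemma 1, whp they contain $\zeta(s)$ for every $s$ with $E(s)\le-\delta N^2$. ∎

Any growth with $N$ in the number of these states must therefore come from states that are nearly copies of one another.

## VI. Discussion

The low-energy landscape first becomes multistable when the atomic density matches the amplitude $e^{-r^2/w_0^2}$ of the fundamental mode. The instability enters from arbitrarily large radius, which is why the order parameter vanishes faster than any power of $w-w_c$.

Equation (5) also shows that the continuum effect is far too small to see near threshold at simulated sizes. The following **heuristic, which we have not proved**, suggests what simulations measure instead. Treat the field in the halo as Gaussian, with mean $Nu^a$ and variance $N/2$. The number of spins per unit field at zero field is then
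$$\rho_N\simeq\frac{\Gamma(1+1/(2a))}{\sqrt\pi}\,N^{(1-1/a)/2}.$$
Two spins form a bistable pair when both external fields are weaker than their mutual coupling. This gives about $\rho_N^2$ such pairs.

We conjecture that $\mathbb E\mathcal N_+\simeq\exp(\rho_N^2)$ when $(w-w_c)\log N$ is bounded. At $w_c$ this predicts $e^{1/4}\approx1.28$. The fit of Ref. [6], evaluated at $w_c$, gives $1.23$ for $N=20$ and $1.33$ for $N=100$. A critical window that narrows only as $1/\log N$ could also explain the difference between $0.67w_0$ and $0.707w_0$.

Several questions remain open. Theorem 1 does not exclude high-energy metastable states with $|M|<1/2$, and so does not determine the outcome of a quench from a random state. Theorem 3 covers an interval above $w_c$, and it gives coexistence with positive probability rather than probability tending to one. We have also not determined the count at $w=w_c$ itself.

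## Appendix A: Proof of Lemma 3

Put $t=t(x)$, $\omega=a^{-1/2}\ge1$ and $z_0=2\sqrt a\,t\ge2at\ge1.38$. Conditional on $|y|\ge|x|$, the variable $Z=2|x||y|$ satisfies
$$\mathbb P(Z>z)=\exp\!\Big[-\frac{\omega(z^2-z_0^2)}{2z_0}\Big],\qquad z\ge z_0. \tag{A1}$$
Let $\Psi(z)$ be the average of $\max\{\cos(z\cos\theta),0\}$ over $\theta$. The left side of the lemma equals $2u\,\mathbb E\Psi(Z)$. Moreover,
$$u^{a-1}=\exp\big[\tfrac12z_0(\omega-\omega^{-1})\big]\ge\omega^{z_0}\ge\omega .$$
It therefore suffices to prove $\mathbb E\Psi(Z)\le0.497\,\omega$.

The Fourier series of the positive part of the cosine gives
$$\Psi(z)=\frac1\pi+\frac12\mathrm J_0(z)+\frac2\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}\,\mathrm J_0(2jz). \tag{A2}$$
The absolute values of the coefficients of $\mathrm J_0(2jz)$ sum to $1/\pi$. By (7),
$$\Psi(z)\le\frac1\pi\Big(1+\frac1{\sqrt{\pi z}}\Big)+\frac12\mathrm J_0(z).$$
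From its definition, $\Psi$ equals $\mathrm J_0$ on $[0,\pi/2]$ and is nonincreasing on $[0,3\pi/2]$. Also $\mathrm J_0\le0$ on $[2.5,5.5]$. These facts give the following bounds.

| Range of $z$ | $[1.38,\pi/2]$ | $[\pi/2,2.5]$ | $[2.5,5.5]$ | $[5.5,\infty)$ |
|---|---|---|---|---|
| Upper bound on $\Psi$ | $0.578$ | $0.473$ | $0.432$ | $0.566$ |

*Case $z_0\le2.5$.* Equation (A1) gives $\mathbb P(Z\le\pi/2)\le0.205\,\omega$ and $\mathbb P(Z>5.5)\le0.009$. Hence
$$\mathbb E\Psi(Z)\le0.473+0.105\cdot0.205\,\omega+0.093\cdot0.009\le0.496\,\omega .$$

*Case $2.5\le z_0\le4.7$.* Now $\mathbb P(Z>5.5)\le0.43$, so
$$\mathbb E\Psi(Z)\le0.432+0.134\cdot0.43<0.49 .$$

*Case $z_0\ge4.7$.* Write $\mathrm J_0=\operatorname{Re}\mathrm H_0^{(1)}$ on the positive axis. Hankel's integral representation [12] gives
$$|\mathrm H_0^{(1)}(z)|\le\sqrt{2/(\pi|z|)}\;e^{-\operatorname{Im}z}$$
in the closed first quadrant.

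In the integral for $\mathbb E\,\mathrm H_0^{(1)}(kZ)$, rotate the contour to $z=z_0+ve^{i\pi/4}$, $v\ge0$. The integrand decays exponentially throughout the intervening sector. On the new contour,
$$\operatorname{Re}(z^2-z_0^2)=\sqrt2\,z_0v,\qquad|z|\le z_0\,e^{v/(\sqrt2z_0)} .$$
Integrating the absolute value gives
$$|\mathbb E\,\mathrm J_0(kZ)|\le\frac{2\omega}{\sqrt{\pi kz_0}\,\big(k+\omega-1/(2z_0)\big)} .$$
This is at most $0.275\,\omega$ for $k=1$ and at most $0.128\,\omega$ for $k\ge2$. By (A2),
$$\mathbb E\Psi(Z)\le\frac1\pi+\Big(0.1375+\frac{0.128}\pi\Big)\omega\le0.497\,\omega.\qquad∎$$

## Appendix B: Proof of Lemma 5

Put $\eta=c/5$, and tile the plane with squares of side $N^{-\eta}L^{-4}$. The annulus $\mathcal A$ has outer radius $O(\sqrt L)$, so it meets $O(N^{2\eta}L^9)$ squares. We consider only these.

On these squares $Nu^a=O(\sqrt NL)$. The concentration bounds of Sec. III B then show that the first and second derivatives of $B$ are $O(\sqrt NL^2)$ whp. Thus $(B,\nabla B)$ varies by $o(N^{1/2-\eta})$ across each square.

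At the center $x$ of a square, $(B,\nabla B)$ is a sum of $N$ independent copies of
$$\big(\cos(2x\cdot y),\,-2y\sin(2x\cdot y)\big),\qquad y\sim\mu .$$
These vectors have bounded third moments. Since $|x|\to\infty$ uniformly over the squares, their covariance tends to $\operatorname{diag}(\frac12,2w^2,2w^2)$.

Under these conditions, the multivariate Berry–Esseen theorem approximates the probability of any convex set by its Gaussian value, with error $O(N^{-1/2})$ [14]. The probability that all three components of $(B,\nabla B)$ are at most $N^{1/2-\eta}$ in modulus is therefore $O(N^{-3\eta})$. By a union bound, whp this happens at no center.

For every admissible $g$, the vector $(g,\nabla g)$ differs from $(B,\nabla B)$ by $O(T_0\sqrt L)=o(N^{1/2-\eta})$. Each square thus satisfies one of two alternatives:

- $|g|>\frac12N^{1/2-\eta}>T_0$ throughout the square;
- one partial derivative of $g$ has modulus above $\frac12N^{1/2-\eta}$ throughout the square.

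In the first case, the square does not meet $\{|g|\le T\}$. In the second, each line in that coordinate direction meets this set, within the square, in length at most $4TN^{\eta-1/2}$. Summing over squares,
$$\operatorname{Area}\{x\in\mathcal A:|g(x)|\le T\}=O\big(TN^{2\eta-1/2}L^5\big).$$

On $\mathcal A$, the density of $N\mu$ is $Nu/(2\pi w^2)\le T_0$ for large $N$. The quantity in the lemma is therefore $O(TN^{-3c/5}L^5)$, which is at most $TN^{-c/2}$ for large $N$. ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] S. Gopalakrishnan, B. L. Lev, and P. M. Goldbart, Phys. Rev. Lett. **107**, 277201 (2011).

[3] Y. Guo, R. M. Kroeze, V. D. Vaidya, J. Keeling, and B. L. Lev, Phys. Rev. Lett. **122**, 193601 (2019).

[4] R. M. Kroeze *et al.*, Science **389**, 1122 (2025).

[5] B. P. Marsh *et al.*, "High-capacity associative memory in a quantum-optical spin glass," arXiv:2509.12202.

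[6] B. P. Marsh, Y. Guo, R. M. Kroeze, S. Gopalakrishnan, S. Ganguli, J. Keeling, and B. L. Lev, "Enhancing associative memory recall and storage capacity using confocal cavity QED," Phys. Rev. X **11**, 021048 (2021); arXiv:2009.01227.

[7] V. Erba, M. Pastore, and P. Rotondo, "Self-induced glassy phase in multimodal cavity quantum electrodynamics," arXiv:2101.03754.

[8] G. H. Hardy, J. London Math. Soc. **8**, 227 (1933).

[9] D. Grensing and R. Kühn, J. Phys. A **19**, L1153 (1986).

[10] Z. Artstein and R. A. Vitale, Ann. Probab. **3**, 879 (1975).

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Theorem 4.12 and Lemma 6.3.

[12] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. (Cambridge, 1944), Secs. 6.12, 7.2 and 8.42.

[13] L. J. Landau, J. London Math. Soc. **61**, 197 (2000).

[14] V. Bentkus, J. Stat. Plann. Inference **113**, 385 (2003).
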